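# The Error Exponent for Composite Hypothesis Testing of Markov k-Tree Distributions Is Hard to Approximate for k ≥ 2

Claude

*Autonomous unpublished manuscript*

***Abstract*—A distribution Markov on a given $k$-tree with $d$ nodes is tested against the distributions Markov on all other $k$-trees. For $k=1$, Tan, Anandkumar and Willsky expressed the worst-case type-II error exponent through one bottleneck edge, and asked whether decomposable models admit a similar formula. It is shown that for every fixed $k\ge2$ and $c$, the exponent is NP-hard to approximate within a factor $2^{d^c}$, for Gaussian and for binary variables. Unconditionally, every least favorable graph may have to omit $4d/5$ edges of the true graph. For Gaussian 2-trees with condition number $\kappa$, a bottleneck formula accurate to a factor $\kappa^2$ is derived, whereas a factor $\kappa^{\nu}$ is NP-hard for every $\nu<1/2$.**

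***Index Terms*—Worst-case error exponent, Decomposable models, Least favorable distribution, Hardness of approximation.**

## I. Introduction

A basic composite testing problem is to decide whether samples come from a known graphical model or from a model with another graph. In the Neyman-Pearson setting its difficulty is measured by the *worst-case type-II error exponent*, which is the KL-divergence from the null to the nearest alternative. That alternative is the *least favorable distribution* (LFD).

Tan, Anandkumar and Willsky [1] solved this problem for trees. The LFD replaces a single *bottleneck edge*, and the exponent is a minimum over paths with three nodes. They closed by asking whether closed-form expressions exist for larger classes, naming decomposable models.

In this paper, we study the direct generalization in which trees become $k$-trees, the maximal decomposable graphs of treewidth $k$. The answer is negative already for $k=2$. Unless P = NP, no expression that can be evaluated in polynomial time gives the exponent even to within an exponential factor. This holds for Gaussians and for every fixed alphabet with at least two letters. Without any complexity assumption, we construct nulls for which every nearly least favorable graph replaces a linear number of edges. We also show what remains of the bottleneck formula: for Gaussian 2-trees it is correct up to a power of the condition number, and some such power is unavoidable unless P = NP.

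The closest hardness result is due to Srebro [2], who proved that projecting a distribution onto the models of treewidth two is NP-hard. His reduction encodes an arbitrary weighted hypergraph in a distribution that need not have small treewidth. In contrast, our distribution is exactly Markov on a $k$-tree supplied with the input. Such a promise can make structure optimization tractable. Narasimhan and Bilmes learn strongly connected bounded-treewidth models in polynomial time [3], and they find the best subgraph of a given model with a constant number of edges removed [4].

Jog and Loh [5] showed that the least divergence incurred by omitting an edge $uv$ is $I(X_u;X_v\mid X_{V\setminus\{u,v\}})$. This determines the exponent when the alternative may have unbounded width, but gives only a lower bound here. We use it in our positive result. Planting one solution and asking for a second is a standard device for "another solution" problems [6]. Our work lies in realizing such a problem within width two, while excluding all unintended alternatives.

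## II. System Model and Problem Formulation

### A. Notation and Preliminaries

A *$k$-tree* is built from a $k$-clique by repeatedly joining a new node to an existing $k$-clique. All graphs have node set $V$ with $|V|=d\ge k+2$. Logarithms are natural, and $[\,\cdot\,]$ is the indicator of a statement. We use the following standard facts (see, *e.g.*, [7]).

- **(F1)** All $k$-trees on $V$ have the same number of edges. Deleting a node adjacent to all others from a $k$-tree leaves a $(k-1)$-tree.
- **(F2)** In a 2-tree with at least three nodes, every edge lies in a triangle and every neighborhood is connected.
- **(F3)** In a 2-tree, nonadjacent nodes are separated by two other nodes. Deleting both ends of an edge puts their common neighbors in distinct components. The construction can be started from any subgraph that is a 2-tree.

Distributions are either positive on $\mathcal X^d$ with $\mathcal X$ finite, or zero-mean nondegenerate Gaussian. A distribution is *Markov* on $G$ if it factorizes over the cliques of $G$. For a Gaussian, this means that the precision matrix vanishes on non-edges. Let $D(p\|G)$ be the minimum of $D(p\|q)$ over $q$ Markov on $G$. For decomposable $G$,
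$$D(p\|G)=\sum_{C}H(X_C)-\sum_{C'}H(X_{C'})-H(X_V),\tag{1}$$
where $C$ and $C'$ range over the cliques and the separators of a junction tree [8].

### B. Worst-Case Type-II Error Exponent

Let the minimal graph of $p$ be a $k$-tree $G_0$. Given i.i.d. samples $\mathbf x^n$, we test
$$H_0:\mathbf x^n\sim p,\qquad H_1:\mathbf x^n\sim q\text{ for some }q\text{ Markov on a }k\text{-tree }G\ne G_0 .$$
As in [1, Prop. 1], the worst-case type-II error exponent is
$$J^*(p)=\min_{k\text{-trees }G\neq G_0}D(p\|G).\tag{2}$$
Requiring $G$ to be minimal for $q$ would not change this value, by continuity. For $k=1$, the formula of [1, Thm. 3] can be written as
$$J^*(p)=\min_{\text{paths }u-v-s\text{ in }G_0}I(X_u;X_v\mid X_s).\tag{3}$$

An algorithm receives $G_0$ together with a rational precision matrix or rational clique potentials for $p$. It *approximates within a factor $\rho$* if its output lies in $[J^*(p),\rho J^*(p)]$. For Gaussian $p$, we write $\kappa$ for the condition number of the precision matrix $K$.

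## III. Results for k-Tree Distributions

### A. Hardness of the Error Exponent

*Theorem 1 (Inapproximability):* Fix integers $k\ge2$ and $c\ge1$. The following problems are NP-hard.

(a) For Gaussian $p$, distinguish $J^*(p)\le2^{-d^c}$ from $J^*(p)>1/(72d^6)$.

(b) For Gaussian $p$ and any fixed $0\le\nu<1/2$, approximate $J^*(p)$ within $d^c\kappa^\nu$, even when $\kappa$ is polynomially bounded in $d$.

(c) For any fixed alphabet with $|\mathcal X|\ge2$, approximate $J^*(p)$ within $2^{d^c}$.

Part (a) says that it is hard to tell an inverse-polynomial exponent from an exponentially small one. The instances in (c) have exponentially small probabilities, and their exponent is exponentially small on both sides of the gap.

### B. Structure of the Least Favorable Distribution

*Theorem 2 (No Bottleneck Edge):* Fix $k\geq 2$. For infinitely many $d$ and every $\rho\ge1$, there are a Gaussian $p$ and a binary $p$, with minimal graph a $k$-tree $G_0$, for which the following holds. Every $k$-tree $G\ne G_0$ with $D(p\|G)\le\rho J^*(p)$ omits at least $4d/5$ edges of $G_0$.

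Thus a search over all alternatives that replace fewer than $4d/5$ edges can overestimate the exponent by an arbitrary factor, even at a fixed dimension.

### C. An Approximate Bottleneck Formula

Let $k=2$. A *diamond* is a set $\Gamma$ of four nodes spanning two triangles of $G_0$ with a common edge. An edge $uv$ is *swappable* in $\Gamma$ if every triangle of $G_0$ containing $uv$ lies in $\Gamma$. The analogue of (3) is
$$J_{\rm b}(p)=\min_{\Gamma}\ \min_{uv\text{ swappable in }\Gamma}I(X_u;X_v\mid X_{\Gamma\setminus\{u,v\}}),\tag{4}$$
which has $O(d^2)$ terms.

*Theorem 3 (Gaussian 2-Trees):* For $k=2$ and Gaussian $p$,
$$J^*(p)\le J_{\rm b}(p)\le\kappa^2J^*(p).$$

The loss does not depend on $d$. By Theorem 1(b), no polynomial-time estimate can lower the power of $\kappa$ below $1/2$ unless P = NP. The next section gives the constructions behind Theorems 1 and 2. All proofs are in the appendices.

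## IV. Construction of the Null Distributions

### A. A Coloring Problem with a Planted Solution

Let $\mathcal A$ be a nonempty family of nonempty subsets of $\{1,\dots,N\}$. It is *splittable* if the elements can be colored 1 and 2 so that each member contains both colors. Deciding this is NP-complete [9, SP4].

Put $W=\{1,\dots,N\}\cup\{s_1,s_2\}$. List as $(S_j,t_j)$, $j=1,\dots,m$, the *demands*
$$(e\cup\{s_t\},\,t)\quad\text{and}\quad(\{i,s_t\},\,3),\qquad e\in\mathcal A,\ \ 1\le i\le N,\ \ t\in\{1,2\}.$$
A *solution* $\theta=(\psi,\omega)$ consists of a coloring $\psi:W\to\{0,1,2,3\}$ and, for each $j$, a witness $\omega(j)\in S_j$ with $\psi(\omega(j))=t_j$.

The *planted solution* $\theta_0$ gives color $t$ to $s_t$ and color 3 to everything else. Each demand has exactly one possible witness under this coloring.

*Lemma 4 (Other Solutions):* In every solution $\theta\ne\theta_0$, both $s_1$ and $s_2$ have color 3, and each member of $\mathcal A$ contains colors 1 and 2. In particular, $\mathcal A$ is then splittable. Conversely, if $\mathcal A$ is splittable, some solution $\theta\neq\theta_0$ avoids color 0.

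### B. From Solutions to k-Trees

The nodes are $h,a_0,a_1,a_2,a_3$, a node $x_i$ for each $i\in W$, nodes $w_j,y_j,z_j$ for each $j$, a node $b_{ij}$ for each $j$ and $i\in S_j$, and a set $U$ of $k-2$ further nodes. Note that $d\ge3m+5$.

Given a solution $\theta$, build $G_\theta$ from the clique $U\cup\{h,a_0\}$. Join each node below, in order, to $U$ and to the two nodes shown.

| New node | Joined to |
|---|---|
| $a_t$, $t=1,2,3$ | $h,\ a_0$ |
| $x_i$ | $h,\ a_{\psi(i)}$ |
| $b_{ij}$ | $x_i,\ a_{\psi(i)}$ |
| $w_j$ | $a_{t_j},\ b_{\omega(j)j}$ |
| $y_j$ | $a_{t_j},\ w_j$ |
| $z_j$ | $w_j,\ b_{\omega(j)j}$ |

The two nodes shown are always adjacent. For $w_j$, this is precisely the $j$-th demand. Hence $G_\theta$ is a $k$-tree, and distinct solutions give distinct graphs. Put $G_0=G_{\theta_0}$.

The *skeleton* $F$ consists of the edges whose description involves neither $\psi$ nor $\omega$, including all edges that meet $U$. Taking all indices, define
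$$A=\{a_0,\dots,a_3,y_j\},\quad M=\{x_i,b_{ij}\},\quad M^+=M\cup\{h,a_0\},\quad L=\{w_j,z_j\}.$$
Then $G_0$ has $|F|+|M|+|L|$ edges. Consider four conditions on a graph $G$.

- **(C1)** $G$ contains $F$.
- **(C2)** Each node of $M$ has a neighbor in $A$.
- **(C3)** Each node of $L$ has a neighbor in $M^+$.
- **(C4)** If the neighborhood of $z_j$ is $U\cup\{w_j,\beta\}$ with $\beta\in M^+$, then $\beta=b_{ij}$ for some $i\in S_j$.

*Lemma 5 (Decoding):* A graph satisfying (C1)–(C3) has at least as many edges as $G_0$. A $k$-tree satisfying (C1)–(C4) equals $G_\theta$ for some solution $\theta$.

Call $p$ *$\tau$-rigid* if (C1)–(C4) hold for every graph on which some $q$ with $D(p\|q)\le\tau$ is Markov. We need a $\tau$-rigid $p$ that is nevertheless much closer than $\tau$ to the graphs $G_\theta$. From now on a node and its random variable have the same name.

### C. Gaussian Distributions

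Let $0<\epsilon\le1/d$, let $\zeta_v$, $v\in V$, be independent standard normals, and put $T=\sum_{u\in U}u$. For a solution $\theta$ avoiding color 0, let $p_\theta$ be the law of
$$
\begin{aligned}
u&=\zeta_u\quad(u\in U),\\
h&=\epsilon^{-1}\zeta_h,\\
a_0&=-h+\epsilon^{-2}\zeta_{a_0},\\
a_t&=h+a_0-T+\zeta_{a_t}\quad(t=1,2,3),\\
x_i&=h+\zeta_{x_i},\\
b_{ij}&=x_i+j\epsilon\,a_{\psi(i)}+T+\zeta_{b_{ij}},\\
w_j&=\zeta_{w_j},\\
y_j&=a_{t_j}+w_j+T+\zeta_{y_j},\\
z_j&=w_j+\epsilon\,b_{\omega(j)j}+T+\zeta_{z_j}.
\end{aligned}\tag{5}
$$
The idea is that two large signals, $\zeta_h$ and $\zeta_{a_0}$, can pass through a separator of size two. All $b_{ij}$ with the same $j$ carry the same combination $\zeta_h+j\zeta_{a_0}$. They are therefore nearly interchangeable as parents of $z_j$, although they lie in different branches of the graph.

*Proposition 6 (Gaussian Gap):* For every solution $\theta$ avoiding color 0, $p_\theta$ is Markov on $G_\theta$ and
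$$D(p_{\theta_0}\|p_\theta)\le\mu:=d^3\epsilon^2.$$
Moreover, $p_{\theta_0}$ is $\tau$-rigid with $\tau=1/(72d^6)$ and has $\kappa\le d^4\epsilon^{-4}$.

### D. Binary Distributions

Two bits have only boundedly many combinations, so the index $j$ must be encoded differently. We make each $b_{ij}$ a noisy copy of the product $ha_0$. One of its two error rates decreases with $j$ and the other increases, so no type is an adequate substitute for another.

Put $\Theta=5d^2$, $\ell=2m+2\le d$, and
$$\gamma_j(0)=\ell+2j,\qquad\gamma_j(1)=2\ell-2j.$$
These are even integers in $[\ell+2,2\ell-2]$. The *energy* $\mathcal E_\theta$ on $\{0,1\}^V$ is the sum of the following terms.

| Node | Term |
|---|---|
| $u\in U$ | $u\sum_{v\ne u}v$ |
| $a_t$, $t=1,2,3$ | $[a_t\ne a_0]\,(1+\Theta h)$ |
| $x_i$ | $(\Theta+1)x_i(1-h)+2\ell h(1-x_i)$ |
| $b_{ij}$ | $(\Theta+1)b_{ij}(1-x_i)+x_i\,[b_{ij}\ne a_{\psi(i)}]\,\gamma_j(a_{\psi(i)})$ |
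| $w_j$ | $\ell\,[w_j\ne a_{t_j}]$ |
| $y_j$ | $y_j(w_j+a_{t_j})$ |
| $z_j$ | $z_j\big(\Theta+1-\gamma_j(w_j)+[b_{\omega(j)j}\ne w_j]\big)$ |

For $0<\epsilon<1/81$, let $p_\theta(\xi)=\epsilon^{\mathcal E_\theta(\xi)}/Z_\theta$, where $Z_\theta$ is the normalizing constant.

*Proposition 7 (Binary Gap):* For every solution $\theta$, $p_\theta$ is Markov on $G_\theta$ and
$$D(p_{\theta_0}\|p_\theta)\le\mu:=7d^32^d\epsilon^{\Theta+1}\log(1/\epsilon).$$
Moreover, $p_{\theta_0}$ is $\tau$-rigid with $\tau=2^{-d-2}\epsilon^\Theta$.

## V. Conclusion

When the null and the alternative are $k$-trees, the exact bottleneck description of [1] holds in general only for $k=1$. From width two onward, the LFD can differ from the null globally, and the exponent is NP-hard to approximate. Two questions remain. Which power of $\kappa$ between $1/2$ and $2$ is the approximation threshold for Gaussian 2-trees? Can the discrete exponent be computed efficiently when all clique probabilities are bounded below by a constant?

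## Appendix A: Proofs of Lemmas 4 and 5

*Proof of Lemma 4:* If $\psi(i)=3$ for all $1\le i\le N$, the demands $(e\cup\{s_t\},t)$ force $\psi(s_t)=t$, so $\theta=\theta_0$. Otherwise $\psi(i)\ne3$ for some such $i$, and the demands $(\{i,s_t\},3)$ force $\psi(s_1)=\psi(s_2)=3$. Each $e$ must then contain colors 1 and 2. Recoloring the elements of color 0 or 3 arbitrarily gives a splitting.

Conversely, a splitting extends to a solution by giving $s_1$ and $s_2$ color 3. ∎

*Proof of Lemma 5:* Choose one edge for each node of $M$ as in (C2), and one for each node of $L$ as in (C3). These $|M|+|L|$ edges are distinct and lie outside $F$, which proves the first claim.

If $G$ is a $k$-tree, (F1) shows that it has no other edges outside $F$, and that $G-U$ is a 2-tree. We work in $G-U$.

The node $z_j$ has two neighbors, $w_j$ and some $\beta_j$. By (C4), $\beta_j=b_{\omega(j)j}$ for some $\omega(j)\in S_j$. By (F2), $w_j\beta_j$ is an edge, so it is the edge chosen for $w_j$. Consequently no node of $L$ is adjacent to $h$ or to any $x_i$.

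Let $\alpha(v)$ be the unique neighbor of $v\in M$ in $A$. The neighbors of $h$ are $a_0,\dots,a_3$ and the $x_i$. The neighbors of $x_i$ are $h$, $\alpha(x_i)$ and the $b_{ij}$. Since $hx_i$ lies in a triangle, $\alpha(x_i)=a_{\psi(i)}$ for some $\psi(i)\in\{0,1,2,3\}$. Since $x_ib_{ij}$ lies in a triangle, $\alpha(b_{ij})=a_{\psi(i)}$ as well.

Finally, the neighborhood $\{a_{t_j},y_j,z_j,\beta_j\}$ of $w_j$ is connected, so $\beta_j$ is adjacent to $a_{t_j}$ or $y_j$. Its only neighbor in $A$ is $a_{\psi(\omega(j))}$. Hence $\psi(\omega(j))=t_j$, and $G=G_{(\psi,\omega)}$. ∎

## Appendix B: Proof of Proposition 6

Each equation in (5) involves a clique of $G_\theta$, so $p_\theta$ is Markov on $G_\theta$. Write $p=p_{\theta_0}$.

*Divergence.* Apply the chain rule in the order of (5). The conditionals of $p$ and $p_\theta$ differ only at the nodes $b_{ij}$ and $z_j$, where they have unit variance.

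At $b_{ij}$ the means differ by $j\epsilon(a_t-a_{t'})$ for some $t,t'\in\{1,2,3\}$, which has second moment at most $2j^2\epsilon^2$. At $z_j$ they differ by $\epsilon(b_{ij}-b_{i'j})$ for some $i,i'$, which has second moment at most $\epsilon^2(4+2j^2\epsilon^2)\le6\epsilon^2$. Each node thus contributes at most $d^2\epsilon^2$, and $D(p\|p_\theta)\le d^3\epsilon^2$.

*The precision matrix.* Write (5) for $\theta_0=(\psi,\omega)$ as $\zeta=BX$, so that $K=B^\top B$. The entries of $B$ have magnitude at most 1, and those of $B^{-1}$ at most $\epsilon^{-2}$. Hence $\kappa\le d^4\epsilon^{-4}$.

Expanding $\sum_v\zeta_v^2$ gives three facts.

(i) On every skeleton edge, $|K_{vv'}|\ge1/2$. Away from $U$ these entries are $\pm1$, except that $K_{ha_0}=3+\epsilon^4$. For $u\in U$, the entry $K_{uv}$ is $-3$ for $v=h,a_0$, it is $-1$ or $-1+\epsilon$ for $v=b_{ij},y_j,z_j$, and it is at least 1 for all other $v$.

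(ii) For $v\in M$, row $v$ has exactly one nonzero entry in the columns $A$, of magnitude at least $\epsilon$. It equals $-j\epsilon$ for $v=b_{ij}$ and $\epsilon\sum_{j:i\in S_j}j$ for $v=x_i$.

(iii) Rows $w_j$ and $z_j$ each have exactly one nonzero entry in the columns $M^+$. It lies in column $b_{\omega(j)j}$ and equals $\epsilon$ and $-\epsilon$, respectively.

Let $c_v\in\mathbb R^2$ be the coefficients of $(\zeta_h,\zeta_{a_0})$ in the variable $v$. Then $c_v=0$ on $U$ and at each $w_j$, and for $t=1,2,3$,
$$c_h=c_{x_i}=(\epsilon^{-1},0),\quad c_{a_0}=(-\epsilon^{-1},\epsilon^{-2}),\quad c_{a_t}=c_{y_j}=(0,\epsilon^{-2}),$$
$$c_{b_{ij}}=\epsilon^{-1}(1,j),\qquad c_{z_j}=(1,j).$$

*Rigidity.* Let $q$ be Markov on $G$ with precision matrix $Q$, and suppose $D(p\|q)\le\tau=\delta^2/8$, where $\delta=1/(3d^3)$. Put $\Delta=Q-K$ and $R=B^{-\top}\Delta B^{-1}$. Then
$$D(p\|q)=\tfrac12\sum_\lambda\big(\lambda-\log(1+\lambda)\big),$$
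summed over the eigenvalues of $R$. Each summand is nonnegative and exceeds $\delta^2/4$ if $|\lambda|>\delta$. Thus $\|R\|\le\delta$.

The columns of $B$ have norm at most $\sqrt d$. The identities $\Delta=B^\top RB$ and $\Delta B^{-1}=B^\top R$ therefore give, with $\eta=d\delta=1/(3d^2)$,
$$|\Delta_{vv'}|\le\eta,\qquad\Big\|\sum_{v'}\Delta_{vv'}c_{v'}\Big\|\le\eta.\tag{6}$$
On non-edges of $G$ we have $\Delta_{vv'}=-K_{vv'}$.

(C1) follows from (i), since $\eta<1/2$.

For (C2), suppose $v\in M$ has no neighbor in $A$, and consider the second coordinate of the sum in (6). By (ii), the nodes of $A$ contribute at least $\epsilon^{-1}$ in magnitude. The others contribute at most $d\eta m\epsilon^{-1}\le\epsilon^{-1}/3$. This contradicts (6).

For (C3), suppose $v\in L$ has no neighbor in $M^+$, and consider the first coordinate. By (iii), the nodes of $M^+$ contribute $\pm1$. The others contribute at most $d\eta\le1/3$, again contradicting (6).

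For (C4), the sum in (6) for $v=z_j$ equals
$$Q_{z_j\beta}\,c_\beta+(1+\Delta_{z_jz_j})(1,j).$$
If $\beta\in M^+$ is not one of the $b_{ij}$, then $c_\beta$ is parallel to $(-\epsilon,1)$, or to $(1,j')$ with $0\le j'\le m$ and $j'\ne j$. The point $(1,j)$ has distance at least $1/(m+1)$ from each of these lines. The sum then has norm at least $(1-\eta)/d>\eta$, a contradiction. ∎

## Appendix C: Proof of Proposition 7

The energy is a sum of functions of cliques of $G_\theta$, so $p_\theta$ is Markov on $G_\theta$. Every term is an integer in $[0,\Theta+1]$, and the all-zero configuration has energy 0. Hence $0\le\mathcal E_\theta\le6d^3$ and $1\le Z_\theta\le2^d$.

Call a configuration *legal* if $b_{ij}\le x_i\le h$ for all indices, and $a_0=a_1=a_2=a_3$ whenever $h=1$. Illegal configurations have energy greater than $\Theta$. Legal configurations with all $z_j=0$ have energy at most $2d^2$.

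*Divergence.* We claim that a configuration with energy at most $\Theta$ for one solution has the same energy for all solutions. Such a configuration is legal. If $x_i=1$, then all the $a_t$ agree, so the $b_{ij}$ terms do not depend on $\psi$.

It remains to show that $z_j=1$ forces the $b_{ij}$, $i\in S_j$, to agree. If $h=0$, they all vanish. Suppose $h=1$. The terms other than that of $z_j$ sum to less than $\gamma_j(w_j)<2\ell$, so every $x_i$ is 1. If some $b_{ij}\ne a_0$, the terms of $b_{ij}$ and $w_j$ would sum to
$$\gamma_j(a_0)+\ell\,[w_j\ne a_0]\ge\gamma_j(w_j),$$
which is too much. This proves the claim.

The remaining configurations have total weight at most $2^d\epsilon^{\Theta+1}$ under either energy. Therefore
$$D(p_{\theta_0}\|p_\theta)=\log\frac{Z_\theta}{Z_{\theta_0}}+\log\frac1\epsilon\cdot\mathbb E_{p_{\theta_0}}(\mathcal E_\theta-\mathcal E_{\theta_0})\le2^d\epsilon^{\Theta+1}\Big(1+6d^3\log\frac1\epsilon\Big)\le\mu.$$

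*A test for edges.* Now fix $\theta_0=(\psi,\omega)$ and drop it from the notation. Let $q$ be Markov on $G$ with $D(p\|q)\le\tau$. Since $\sum(\sqrt p-\sqrt q)^2\le D(p\|q)$, every configuration satisfies
$$\big|\sqrt{Zq(\xi)}-\epsilon^{\mathcal E(\xi)/2}\big|\le\tfrac12\epsilon^{\Theta/2}.$$
Thus
$$Zq(\xi)\le\tfrac94\epsilon^{\min(\mathcal E(\xi),\Theta)},\qquad\text{and}\qquad Zq(\xi)\ge\tfrac14\epsilon^{\mathcal E(\xi)}\ \text{ if }\mathcal E(\xi)\le\Theta.\tag{7}$$

Let $P,P'$ be disjoint node sets. A *square* consists of four configurations $\xi^{00},\xi^{01},\xi^{10},\xi^{11}$, formed from two assignments to $P$ (first index), two assignments to $P'$ (second index), and one fixed assignment elsewhere. We claim that $G$ has an edge between $P$ and $P'$ if some square satisfies one of the following.

- **(S1)** All four energies are at most $\Theta$, and the mixed difference $\mathcal E(\xi^{00})+\mathcal E(\xi^{11})-\mathcal E(\xi^{01})-\mathcal E(\xi^{10})$ is nonzero.
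- **(S2)** Two opposite corners have energy at most $2d^2$ each, and a third corner is illegal.

Without such an edge, the factorization of $q$ gives $q(\xi^{00})q(\xi^{11})=q(\xi^{01})q(\xi^{10})$. In either case, one diagonal has both energies at most $\Theta$, with some sum $s$. On the other diagonal the values $\min(\mathcal E,\Theta)$ sum to at least $s+1$. Then (7) gives $\epsilon^s\le81\epsilon^{s+1}$, which is false. This proves the claim.

In the squares below, unspecified variables are 0.

*Condition (C1).* Let $P,P'$ be the two ends of a skeleton edge.

- For $ha_t$ with $0\le t\le3$, and for $hx_i$, (S2) applies. It also applies to $x_ib_{ij}$ after setting $h=1$.
- For $a_0a_t$, $w_ja_{t_j}$, $y_ja_{t_j}$ and $y_jw_j$, all corners are legal and (S1) applies.
- For $z_jw_j$, the energies are at most $\ell+\Theta+2-(\ell+2)=\Theta$. The mixed difference $\gamma_j(0)-\gamma_j(1)+1$ is odd, so (S1) applies.
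- For $uv$ with $u\in U$, set $h=1$ if $v\in M$, and also $x_i=1$ if $v=b_{ij}$. All corners are legal with energy at most $\Theta$, including when $v=z_j$. The mixed difference is 1 or 2, so (S1) applies.

*Condition (C2).* Let $P=\{v\}$, and let the nodes of $P'=\{a_0,\dots,a_3\}$ take a common value $a\in\{0,1\}$. Set $h=1$, and also $x_i=1$ if $v=b_{ij}$. All corners are legal. The part of the energy depending on both $v$ and $a$ is $x_ia\sum_{j:i\in S_j}\gamma_j(1)$ for $v=x_i$, and $[b_{ij}\ne a]\,\gamma_j(a)$ for $v=b_{ij}$. In both cases (S1) applies.

*Condition (C3).* Fix $j$. For bits $h,a,w,z$, define the configuration $\sigma(h,a,w,z)$ as follows. Every $x_i$ equals $h$, the nodes $a_0,\dots,a_3$ equal $a$, and every $b$-node equals $ha$. Also $w_j=w$, $z_j=z$, and $w_{j'}=a$ for $j'\ne j$. Its energy is
$$\ell\,[w\ne a]+z\big(\Theta+1-\gamma_j(w)+[ha\ne w]\big)\le\Theta.\tag{8}$$
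Changing $h$ affects only the nodes of $M\cup\{h\}$. By (8), the squares $\sigma(\cdot,1,1,\cdot)$ and $\sigma(\cdot,1,\cdot,1)$ satisfy (S1). Hence $z_j$ and $w_j$ both have neighbors in $M\cup\{h\}$.

*Condition (C4).* Suppose $\beta\in M^+$ is not one of the $b_{ij}$. Let $P=\{z_j\}$ and let $P'$ be the set of non-neighbors of $z_j$. We exhibit two assignments to $V\setminus\{z_j\}$ that agree on $U\cup\{w_j,\beta\}$, differ at $b_{\omega(j)j}$, and have energy at most $\Theta$ for both values of $z_j$.

| $\beta$ | First assignment | Second assignment |
|---|---|---|
| $a_0$ | $\sigma(0,1,1,\cdot)$ | $\sigma(1,1,1,\cdot)$ |
| $h$ or $x_i$ | $\sigma(1,1,0,\cdot)$ | $\sigma(1,0,0,\cdot)$ |
| $b_{ij'}$, $j'>j$ | $\sigma(0,1,1,\cdot)$ | $\sigma(1,1,1,\cdot)$ with $\beta$ reset to 0 |
| $b_{ij'}$, $j'<j$ | $\sigma(1,1,0,\cdot)$ | $\sigma(1,0,0,\cdot)$ with $\beta$ reset to 1 |

The unmodified configurations are covered by (8). The modified ones have energy at most
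$$\Theta+1-\gamma_j(1)+\gamma_{j'}(1)\quad(j'>j),\qquad \Theta+1-\gamma_j(0)+\gamma_{j'}(0)\quad(j'<j).$$
Both are at most $\Theta$, since $\gamma_j(1)$ strictly decreases and $\gamma_j(0)$ strictly increases with $j$.

Each resulting square has mixed difference $\pm1$. By (S1), $z_j$ has a neighbor in $P'$, a contradiction. ∎

## Appendix D: Proofs of Theorems 1–3

*Proof of Theorem 1:* Given $\mathcal A$, take $p=p_{\theta_0}$ from Proposition 6 or 7. Rigidity with $q=p$, together with the first claim of Lemma 5, shows that $G_0$ is the minimal graph of $p$.

If $\mathcal A$ is splittable, Lemma 4 gives a solution $\theta\ne\theta_0$ avoiding color 0, so $J^*(p)\le\mu$. If it is not, Lemmas 4 and 5 show that $G_0$ is the only $k$-tree with $D(p\|G)\le\tau$, so $J^*(p)>\tau$.

For (a) and the binary case of (c), take $\epsilon=2^{-d^{c+2}}$. The instance can be written in polynomial time. In the Gaussian case $\mu\le2^{-d^c}$, and in the binary case $\tau/\mu>2^{d^c}$.

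For (b), take $\epsilon=d^{-r}$ with an integer $r$. Then
$$d^c\kappa^\nu\mu\le d^{\,c+5-r(2-4\nu)}<\tau$$
for a sufficiently large constant $r$, while $\kappa\le d^{4r+4}$.

For larger alphabets, replace each 1 independently by a uniform letter of $\mathcal X\setminus\{0\}$. This preserves the minimal graph, and adds $\sum_{v\in C}\Pr(X_v=1)\log(|\mathcal X|-1)$ to each entropy $H(X_C)$. Every node lies in exactly one more clique than separator of a junction tree, so (1) and $J^*(p)$ are unchanged. ∎

*Proof of Theorem 2:* Let $N$ be even and let $\mathcal A$ consist of $N/2$ disjoint pairs. Then $m=3N$ and $\sum_j|S_j|=7N$, so $d=17N+k+5$. In either construction, choose $\epsilon$ so that $\rho\mu\le\tau$.

Since $\mathcal A$ is splittable, $J^*(p)\le\mu$. By rigidity and Lemma 5, every $k$-tree $G\ne G_0$ with $D(p\|G)\le\rho J^*(p)$ equals $G_\theta$ for some $\theta\ne\theta_0$.

By Lemma 4, $\theta$ changes the color of every element of $W$, and therefore changes every witness. So $G$ omits all $|M|+|L|=14N+2$ edges of $G_0$ outside $F$. This is at least $4d/5$ for large $N$. ∎

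*Proof of Theorem 3:* Let $uv$ be swappable in $\Gamma=\{u,v,s,t\}$. By (F3), $G_0$ can be grown from $\Gamma$, and no new node is attached to $uv$. Thus $p$ is $p_\Gamma$ times a product of conditionals, none of which involves both $u$ and $v$.

Replace $p_\Gamma$ by $p_{s,t}\,p_{u|s,t}\,p_{v|s,t}$. The result is Markov on the 2-tree in which $uv$ is exchanged for the non-edge of $\Gamma$. Its divergence from $p$ is $I(X_u;X_v\mid X_s,X_t)$. Hence $J^*(p)\le J_{\rm b}(p)$.

The same factorization shows that the precision matrix $K'$ of $p_\Gamma$ has $K'_{uv}=K_{uv}$. As the inverse of a principal submatrix of $K^{-1}$, it has all eigenvalues at least $\lambda_{\min}(K)$. Therefore
$$I(X_u;X_v\mid X_s,X_t)=\frac12\log\Big(1+\frac{K_{uv}^2}{K'_{uu}K'_{vv}-K_{uv}^2}\Big)\le\frac{K_{uv}^2}{2\lambda_{\min}(K)^2}.\tag{9}$$

We next show that every 2-tree $G\ne G_0$ omits an edge lying in at most two triangles of $G_0$. Suppose instead that $G$ contains all such edges. For a triangle $uvw$ of $G_0$, let $C$ be the component of $G_0-\{u,v\}$ containing $w$. We claim that $G$ has a $u$–$v$ path whose interior is nonempty and lies in $C$.

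Use induction on $|C|$. If $uw$ lies in only one triangle, it is an edge of $G$. Otherwise it lies in a second triangle $uww'$. By (F3), the component of $G_0-\{u,w\}$ containing $w'$ avoids $v$, so it is contained in $C\setminus\{w\}$. Induction gives a $u$–$w$ path through that component. Treating $wv$ in the same way and concatenating gives a walk that contains the required path.

If $uv$ lies in three or more triangles of $G_0$, the claim gives three internally disjoint $u$–$v$ paths in $G$. By (F3), $uv$ is then an edge of $G$. Hence $G$ contains $G_0$, and (F1) gives $G=G_0$, a contradiction.

Now let $G$ attain (2), and let $uv$ be an omitted edge lying in at most two triangles of $G_0$. It is swappable in some diamond, because for $d\ge4$ every triangle shares an edge with another. By [5, Thm. 1 and Lemma 1], omitting $uv$ costs
$$J^*(p)\ge I(X_u;X_v\mid X_{V\setminus\{u,v\}})=-\frac12\log\Big(1-\frac{K_{uv}^2}{K_{uu}K_{vv}}\Big)\ge\frac{K_{uv}^2}{2\lambda_{\max}(K)^2}.$$
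Comparing with (9) gives $J_{\rm b}(p)\le\kappa^2J^*(p)$. ∎
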